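# Minimax Importance Sampling for Stochastic Simulation Models With Metamodel Error Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic importance sampling chooses simulator inputs to minimize the variance of an unbiased failure probability estimator. We determine how far it can be improved when the conditional failure probability is known to lie between two given functions, the lower of which has a positive mean. For every such band and every budget, we find the minimax relative error over all adaptive procedures, up to a universal constant. The constant is asymptotically exact for narrow bands. A nonadaptive design attains both results. We then suppose that the metamodel is correct within a fixed factor, and we fix the confidence level and the relative error, allowing an arbitrarily small fixed slack in the latter. For a failure probability $P$, the two variance-optimal methods of Choe, Byon, and Chen (2015) exceed the necessary budget by worst-case factors of exact order $P^{-1/3}$ and $P^{-1/2}$, even with the best estimator for their data. Their benchmark density, which offers no variance reduction when the metamodel is exact and positive, loses only a constant factor. Up to bounded factors, it is the only fixed transformation of the metamodel that does so.

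KEY WORDS: Adaptive design; Lower bound; Rare event; Sample size; Stochastic simulation.

## 1. INTRODUCTION

Reliability studies increasingly depend on simulators whose outputs remain random after the input has been fixed. The analyst can choose the input, such as a mean wind speed, but cannot bias the random numbers inside the simulator. When failures are rare and replications are expensive, the choice of inputs decides whether the study is affordable.

Choe, Byon, and Chen (2015) developed two stochastic importance sampling methods for this setting, SIS1 and SIS2. Each minimizes the variance of an unbiased estimator, and each is implemented with a metamodel of the conditional failure probability. They compared the methods with crude Monte Carlo (CMC) and with benchmark importance sampling (BIS), which weights the input density by the metamodel itself.

One entry in their comparison motivates this study. With an exact, everywhere positive metamodel, BIS has precisely the variance of CMC. Yet their Table 1 reports, for such a case, standard errors of 0.0014 for BIS and 0.0030 for CMC over 500 experiments. This suggests that much of the variance comes from outcomes that are almost never seen. A variance-minimizing density may then spend most of its budget on inputs that have little effect on the failure probability.

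We show that this can happen and measure the loss. Our results assume known pointwise bounds on the conditional failure probability, and they concern the worst simulator within those bounds.

First, we give a formula for the smallest relative error achievable by any procedure, including biased estimators and sequential refinement of the metamodel. It holds within universal constants for any band whose lower edge has a positive mean, and it is asymptotically exact for narrow bands.

Second, we find the budgets of CMC, SIS1, SIS2, and BIS for a metamodel that is correct within a fixed factor. Here the confidence level and the relative error are fixed, with a small fixed slack in the error. Under these conditions, BIS is optimal up to a constant, while SIS1 and SIS2 can lose powers of the failure probability. A model with Rayleigh wind speeds and Gumbel loads approaches the worst possible powers.

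Section 2 reviews the existing methods and related studies. Section 3 presents the minimax error and a design that attains it. Section 4 compares the existing methods with the optimum, Section 5 gives examples, and Section 6 summarizes. All proofs appear in the supplementary materials at the end.

## 2. BACKGROUND AND LITERATURE REVIEW

Let the input $X$ have a known density $f$. A replication at $x$ returns an output $Y$, generated independently of earlier replications, and it is a failure if $Y>l$. We write $I=\mathbb I(Y>l)$. The conditional probability of exceedance (POE) and the failure probability are

$$s(x)=\Pr(Y>l\mid X=x),\qquad P=P(s)=E_f[s(X)].$$

Given a metamodel $\hat s$ with values in $(0,1)$ and a budget $N$, the densities of Choe, Byon, and Chen (2015) are

$$q_{\rm SIS1}\propto f\sqrt{\hat s(1-\hat s)/N+\hat s^2},\qquad q_{\rm SIS2}\propto f\sqrt{\hat s},\qquad q_{\rm BIS}\propto f\hat s,\qquad q_{\rm CMC}=f. \tag{1}$$

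Each method draws $X_1,\dots,X_M$ independently from its density $q$, makes $N_i$ replications at $X_i$, and reports

$$\hat P=\frac1M\sum_{i=1}^M \bar I_i\,\frac{f(X_i)}{q(X_i)}, \tag{2}$$

where $\bar I_i$ is the fraction of failures at $X_i$. SIS2, BIS, and CMC take $M=N$ and $N_i=1$. SIS1 takes $M\le N$ and divides $N$ among the inputs in proportion to $[(1-\hat s(X_i))/(1+(N-1)\hat s(X_i))]^{1/2}$. It rounds each share and replaces zeros by ones, so it uses at most $2N$ replications.

When $\hat s=s$, direct calculation gives

$$N\operatorname{var}[\hat P_{\rm SIS2}]=(E_f\sqrt s)^2-P^2,\qquad N\operatorname{var}[\hat P_{\rm BIS}]=N\operatorname{var}[\hat P_{\rm CMC}]=P(1-P). \tag{3}$$

Later studies of these methods have largely kept the variance criterion. Chen and Choe (2019) took the first expression in (3) as an oracle and constructed two-stage procedures that approach it. Ko and Byon (2022) studied the division of the budget between new inputs and replications. Llorente et al. (2022) derived variance-optimal densities for general noisy integrands.

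It is known that variance can misstate the sample size needed by importance sampling. Chatterjee and Diaconis (2018) related that size to a Kullback–Leibler divergence, and Beh et al. (2026) gave a necessary and sufficient condition for consistency in rare-event problems. These results concern the usual weighted average under a given density. They anticipate the budgets that we obtain for (2) under SIS2 and BIS. They do not cover arbitrary estimators, the dependent allocation in SIS1, or adaptive designs.

The closest minimax results also fix part of the procedure. For a given observation scheme, Donoho (1994) and Juditsky and Nemirovski (2009) showed that affine estimators of linear functionals are nearly minimax over convex sets. We follow their approach of matching an affine estimator with a hardest pair of alternatives. Ma et al. (2022) proved that a switch between weighting and plug-in estimation is minimax up to a constant for a given sampling policy and a common reward range. Aronow and Lopatto (2026) optimized both the design and the estimator under unit-specific bounds, for noiseless outcomes and unbiased estimators. Our problem has noisy outcomes and relative error, and we optimize over all adaptive designs and all estimators.

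The ingredients of our design have precedents. These include difference estimation from survey sampling, the exchange of variance for bias by truncation (Ionides 2008), and defensive sampling (Hesterberg 1995). Our contribution is to find a combination that is optimal and to prove the matching lower bounds.

## 3. METHODOLOGY

### 3.1 Procedures and Accuracy

If the metamodel were known to be exact, we could integrate it and make no replications. A comparison over all procedures therefore needs a statement of what is unknown. We assume measurable functions $a$ and $b$ are given such that

$$0\le a(x)\le s(x)\le b(x)\le1,\qquad P_a:=E_f[a]>0. \tag{4}$$

The band may be narrow at some inputs and equal to $[0,1]$ at others. Nothing else is assumed about the simulator.

A *procedure* makes at most $N$ replications and reports an estimate $\hat P$. It may randomize, repeat inputs, and choose each input using all previous outputs. It is *$(e,\delta)$-accurate* if

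$$\Pr\{\hat P>(1+e)P(s)\}\le\delta\quad\text{and}\quad \Pr\{\hat P<(1-e)P(s)\}\le\delta$$

for every simulator satisfying (4). The separate treatment of the two tails follows Huber (1968). Let $e^*(N,\delta)$ be the infimum of the achievable values of $e$. Reporting $P_a$ shows that $e^*\le1$.

### 3.2 Truncated Stochastic Importance Sampling

Write $w=b-a$ for the width of the band. In terms of relative error, the difficult simulators are those with $P(s)$ comparable to $P_a$. We therefore spread an additional failure probability of at most $P_a$ as evenly as the band permits. Let $\tau$ be the largest number in $(0,1]$ such that

$$E_f[\min(w,\tau)]\le P_a, \tag{5}$$

and define the functions

$$d=\min(w,\tau),\qquad c=a+d/2,\qquad v=(a+d)(1-a).$$

Here $c$ is a working value of the conditional POE, and $v$ is a working variance.

At each input we can either accept an error of order $w$ or simulate and incur an error of order $u\sqrt v$, where $u$ is of order $N^{-1/2}$. Taking the smaller of the two leads to

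$$\Psi(u)=\frac{E_f[\min(w,\,u\sqrt v)]}{P_a}. \tag{6}$$

Accordingly, let $A=\{x:w(x)>u\sqrt{v(x)}\}$ and $R=E_f[\sqrt v\,\mathbb I_A]$. We draw $N$ independent inputs from $q_T$, make one replication at each, and report $\hat P_T$, where

$$q_T=\frac{f\sqrt v\,\mathbb I_A}{R},\qquad \hat P_T=E_f[c]+\frac RN\sum_{i=1}^N\frac{I_i-c(X_i)}{\sqrt{v(X_i)}}. \tag{7}$$

If $\Psi(u)\ge1$, we report $P_a$ instead. If $\Psi(u)<1$ and $R=0$, we report $E_f[c]$. We call this procedure truncated stochastic importance sampling (TSIS).

**Theorem 1.** The following statements hold for every $f$, every band (4), and every $N\ge1$.

(a) For $0<\delta\le1/8$ and $u=\sqrt{\log(1/\delta)/N}$,

$$\tfrac1{20}\min\{1,\Psi(u)\}\le e^*(N,\delta)\le4\min\{1,\Psi(u)\}.$$

(b) For $u=N^{-1/2}$, the minimax relative root mean squared error lies between $\frac1{60}\min\{1,\Psi(u)\}$ and $2\min\{1,\Psi(u)\}$.

(c) Fix $0<\delta<1/2$ and $0<\eta<1$. Let $z=\Phi^{-1}(1-\delta)$, where $\Phi$ is the standard normal distribution function, and let $u=2z/\sqrt N$. There is a $\beta>0$, depending only on $\delta$ and $\eta$, such that whenever $w\le\beta a(1-a)$ everywhere,

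$$\tfrac12(1-\eta)\Psi(u)\le e^*(N,\delta)\le\tfrac12(1+\eta)\Psi(u).$$

In each part, TSIS with the stated $u$ attains the upper bound.

TSIS keeps the square-root form of SIS2 but changes it in two ways. Where the band is wide, $\tau$ supplies the amount of defensive sampling. Where the band is already narrower than the budget can resolve, no replications are made. In particular, an input with $b(x)\le u^2$ is never sampled, however much such inputs contribute to (3).

Choe, Byon, and Chen (2015) suggested sequential refinement of the metamodel as future work. In the worst case over (4), part (a) shows that refinement can improve on the error of TSIS only by a universal factor. Part (c) shows that the factor tends to one as the band narrows, uniformly in the budget and the failure probability.

### 3.3 Implementation Guidelines

TSIS requires integrals of the band functions, but no further model fitting.

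*Step 1.* Find $\tau$ from (5) by a one-dimensional search.

*Step 2.* Choose $u$ as in Theorem 1, and compute $\Psi(u)$, $R$, and $E_f[c]$.

*Step 3.* Draw $x$ from $f$ and accept it with probability $\sqrt{v(x)}\,\mathbb I_A(x)$, until $N$ inputs have been accepted.

*Step 4.* Make one replication at each input and evaluate (7).

## 4. COMPARISON WITH BENCHMARK METHODS

A constant factor in error need not correspond to a constant factor in budget, so we now compare budgets directly. Suppose that the metamodel, with values in $(0,1)$, is correct within a factor $\kappa>1$:

$$a=\hat s/\kappa,\qquad b=\min(1,\kappa\hat s). \tag{8}$$

Write $P_0=E_f[\hat s]$ and $R_0=E_f[\sqrt{\hat s}]$. Fix an accuracy $0<\varepsilon<(\kappa-1)/(\kappa+1)$, which the band alone cannot provide.

Define

$$W(y)=E_f[w\,\mathbb I(\hat s\le y)],\qquad e_0(y)=\frac{W(y)}{2P_a+W(y)}.$$

Thus $e_0(y)$ is the relative error that remains if $s$ is learned exactly where $\hat s>y$ and not at all elsewhere. The comparison depends on two numbers,

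$$t=\inf\{y>0:e_0(y)>\varepsilon\},\qquad \Gamma=\frac{R_0\sqrt t}{P_0}.$$

The level $t$ is the smallest conditional POE that matters at accuracy $\varepsilon$. The ratio $\Gamma$ is large when the square-root density is concentrated below that level. We assign the following budget $B$ to each method.

| Method | BIS | SIS1 | SIS2 | CMC |
|---|---|---|---|---|
| $B$ | $1/t$ | $\Gamma^{2/3}/t$ | $\Gamma/t$ | $1/P_0$ |

For the upper bounds, let $\hat H$ be (2) with the terms having $\hat s(X_i)<t$ set to zero, and put

$$\tilde P=(1+\varepsilon)\big(\hat H+E_f[a\,\mathbb I(\hat s<t)]\big). \tag{9}$$

**Theorem 2.** Fix $\kappa$ and $\varepsilon$ as above, $0<\delta\le1/8$, and $\eta,\gamma\in(0,1]$. There are constants $K_1,K_2>0$, depending only on these five numbers, such that (a) and (b) hold for every $f$ and $\hat s$ under (8).

(a) Every $(\varepsilon,\delta)$-accurate procedure has $N\ge K_1/t$. If its data are generated by one of the four methods, then $N\ge K_1B$, whatever estimator it uses. For SIS1 this holds for every $M\le N$.

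(b) For each of the four methods, (9) is $(\varepsilon+\eta,\delta)$-accurate when $N\ge K_2B$. For SIS1 we also require $M\ge\gamma N$.

(c) We always have $2\varepsilon/\kappa^2\le\Gamma\le P_0^{-1/2}$. For every $f$, there are metamodels with arbitrarily small $P_0$ for which $t=1/2$ and $\Gamma\ge\frac{\sqrt\varepsilon}{4\kappa}P_0^{-1/2}$.

With the slack $\eta$, BIS is therefore within a constant factor of the best adaptive procedure for every metamodel. The worst-case factors for SIS1 and SIS2 have exact orders $P_0^{-1/3}$ and $P_0^{-1/2}$. Control variates, self-normalization, and weight truncation cannot remove these factors, because (a) allows any estimator.

Two extensions follow from the proof. First, the SIS2 lower bound also holds for any sequential scheme whose sampling densities stay below a constant multiple of $q_{\rm SIS2}+f$, with $K_1$ depending on that multiple. Second, at the budgets in (b), the original unbiased estimators (2) have relative error at most $\eta+K\varepsilon$ with probability at least $1-2\delta$, where $K$ depends only on $\kappa$ and $\delta$.

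One might expect a compromise such as $q\propto f\hat s^{3/4}$ to perform as well as BIS. The next result excludes this.

**Theorem 3.** Fix $f$, let $\kappa,\varepsilon,\delta,\eta$ be as in Theorem 2 with $\varepsilon+\eta<(\kappa-1)/(\kappa+1)$, and let $\varphi:(0,1)\to(0,\infty)$ be measurable. Consider one replication at each of $N$ independent draws from $q\propto f\varphi(\hat s)$. The following statements are equivalent.

(a) There is a constant $K$ such that, for every $\hat s$ with $E_f[\varphi(\hat s)]<\infty$ and every $N\ge K/t$, some estimator based on these data is $(\varepsilon+\eta,\delta)$-accurate under (8).

(b) The ratio $\varphi(y)/y$ is bounded above and bounded away from zero.

## 5. EXAMPLES

We keep the constants of Theorem 2 fixed and let $P_0\to0$. The symbol $\asymp$ denotes equality up to constant factors. Section S.3 shows that $t$ lies between two fixed quantiles of $\hat s(X)$ under $q_{\rm BIS}$.

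**A faint background of failures.** Let $\hat s=1/2$ on a set of probability $2p\le1/2$, and let $\hat s=\varepsilon p/\kappa^2$ elsewhere. This is the example in Theorem 2(c). BIS needs a bounded number of replications, whereas SIS1 and SIS2 spend nearly all of theirs on the background.

The loss is present even when $s=\hat s$. By (S.6) and (S.7), SIS2 with $N=o(P_0^{-1/2})$ and SIS1 with $N=o(P_0^{-1/3})$ observe no failure at all, with probability tending to one.

**Rayleigh wind speeds and Gumbel loads.** Let $X$ have the untruncated Rayleigh distribution $\Pr(X>x)=e^{-\alpha x^2}$, with $1/2<\alpha<1$. Let the metamodel for the load be $X^2$ plus a standard Gumbel variable, so that

$$\hat s(x)=1-\exp(-e^{x^2-l}).$$

Under $q_{\rm BIS}$, the variable $X^2-l$ has density proportional to $e^{-\alpha y}\{1-\exp(-e^y)\}$ on $y>-l$. This function is integrable over the real line because $0<\alpha<1$. Hence $P_0\asymp e^{-\alpha l}$, the distribution of $X^2-l$ converges as $l\to\infty$, and $t\asymp1$.

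Because $\alpha>1/2$,

$$R_0\asymp\int_0^\infty e^{-\alpha y}\min\{1,e^{(y-l)/2}\}\,dy\asymp e^{-l/2}.$$

Thus $\Gamma\asymp P_0^{-r}$ with $r=1-1/(2\alpha)$. As $\alpha$ approaches one, $r$ approaches the worst possible value, $1/2$.

This example also gives a gain in mean squared error. Since $w,v\le\kappa\hat s$,

$$\Psi(u)\le\kappa^2E_{q_{\rm BIS}}\big[\min(1,u/\sqrt{\hat s})\big],$$

which tends to zero with $u$, uniformly in $l\ge0$. By Theorem 1(b), TSIS reaches any prescribed relative root mean squared error with a bounded budget. By (3), the SIS2 estimator needs a budget of order $P_0^{-2r}$ for the same purpose, even when $s=\hat s$.

**Normal inputs and outputs.** Let $X\sim N(0,1)$, and let the metamodel be $Y\mid X\sim N(\sqrt{1-k}\,X,\,k)$ with $0<k<1$. Then $\log P_0\sim-l^2/2$. Given $Y>l$, the difference $X-\sqrt{1-k}\,l$ is bounded in probability, so $t=P_0^{k+o(1)}$. Laplace's method gives

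$$-\log R_0\sim\min_x\Big\{\frac{x^2}2+\frac{(l-\sqrt{1-k}\,x)_+^2}{4k}\Big\}=\frac{l^2}{2(1+k)}.$$

Therefore $\Gamma=P_0^{-k(1-k)/(2+2k)+o(1)}$.

Table 1 collects the resulting budgets.

*Table 1. Exponent $j$ in the budget $P_0^{-j+o(1)}$*

| Example | Optimum and BIS | SIS1 | SIS2 | CMC |
|---|---|---|---|---|
| Faint background | $0$ | $1/3$ | $1/2$ | $1$ |
| Rayleigh–Gumbel | $0$ | $2r/3$ | $r$ | $1$ |
| Normal, $k=1/2$ | $1/2$ | $5/9$ | $7/12$ | $1$ |

## 6. SUMMARY

Given pointwise bounds on the conditional POE, the function (6) determines the minimax relative error up to a universal constant, and asymptotically exactly for narrow bands. A nonadaptive truncated design attains it. For a metamodel that is correct within a fixed factor, and at fixed accuracy with a small slack, SIS1 and SIS2 can exceed the necessary budget by factors of order $P^{-1/3}$ and $P^{-1/2}$. They lose no more than this, provided SIS1 keeps $M/N$ bounded away from zero. BIS loses only a constant factor.

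These comparisons concern small failure probabilities at fixed accuracy. They do not contradict the advantage of SIS1 and SIS2 in the experiments of Choe, Byon, and Chen (2015), or their advantage when the model is fixed and the budget grows. An analyst who wants protection in both regimes can use $(q_{\rm SIS2}+q_{\rm BIS})/2$, whose weights are at most twice those of either method.

Our guarantees require the band to be valid, and they do not count the cost of constructing it. Additional structure, such as a correct parametric model for the output, may permit smaller budgets.

## SUPPLEMENTARY MATERIALS

All lower bounds use simulators with outputs in $\{l,l+1\}$, so that a replication reveals only $I$.

### S.1 Preliminaries

We use three standard results.

*Bernstein's inequality* (Boucheron, Lugosi, and Massart 2013, sec. 2.8). Let $\xi_1,\dots,\xi_N$ be independent copies of $\xi$, with $\operatorname{var}\xi\le\sigma^2$ and $|\xi-E\xi|\le K$. Each of $\pm(\bar\xi-E\xi)$ exceeds $\sigma\sqrt{2L/N}+KL/(3N)$ with probability at most $e^{-L}$.

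*The Bretagnolle–Huber inequality* (Tsybakov 2009, chap. 2). The two error probabilities of any test between distributions $Q_+$ and $Q_-$ sum to at least $\int\min(dQ_+,dQ_-)\ge\frac12\exp\{-{\rm KL}(Q_+,Q_-)\}$.

*The martingale central limit theorem* (Hall and Heyde 1980, chap. 3). Suppose the increments in the rows of a martingale difference array are bounded by constants tending to zero, and their conditional variances sum to a constant $\sigma^2$. Then the row sums converge in distribution to $N(0,\sigma^2)$.

**Lemma S1.** Let $s_-\le s_+$ satisfy (4), and write $P_\pm=P(s_\pm)$. If a procedure is $(e,\delta)$-accurate with $e<(P_+-P_-)/(P_++P_-)$, then its data admit a test between $s_-$ and $s_+$ whose error probabilities sum to at most $2\delta$.

*Proof.* The condition on $e$ says that $(1+e)P_-<(1-e)P_+$. Decide for $s_+$ when $\hat P>(1+e)P_-$. Each error has probability at most $\delta$. ∎

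**Lemma S2.** Let $D$ be a set of inputs, and put $W_D=E_f[w\mathbb I_D]$. If a procedure is $(e,\delta)$-accurate with $e<W_D/(2P_a+W_D)$, then under $s=a$,

$$E\sum_j w(x_j)\mathbb I_D(x_j)\ge1-2\delta,$$

where $x_j$ is the input of the $j$th replication.

*Proof.* Take $s_-=a$ and $s_+=a+w\mathbb I_D$. Run the procedure on both with the same internal randomness. Let the $j$th replication fail when $U_j\le s_\pm(x_j)$, using the same independent uniform variables $U_j$.

The two experiments agree until some $U_j$ falls between $s_-(x_j)$ and $s_+(x_j)$. The probability that this ever happens is at most the displayed expectation. The errors of any test therefore sum to at least one minus that expectation. Now apply Lemma S1. ∎

### S.2 Proof of Theorem 1

Write $m=\min(w,u\sqrt v)$ and $\Psi=\Psi(u)$. The value $\tau$ exists because the left side of (5) is continuous and $\tau=P_a$ is feasible. If $\tau<1$, then $E_f[d]=P_a$. Since $d\le1-a$,

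$$v=a(1-a)+d(1-a)\ge d,\qquad v\ge c(1-c). \tag{S.1}$$

The definition of $A$ gives

$$E_f[w\mathbb I_{A^c}]+uR=\Psi P_a\le\Psi P. \tag{S.2}$$

**Upper bounds in (a) and (b).** If $\Psi\ge1$, the estimate $P_a$ has relative error at most one. Assume $\Psi<1$.

If $\tau<1$, then (S.1) and $d\le\tau$ give $m\ge\min(d,u\sqrt d)\ge d\min(1,u/\sqrt\tau)$. Taking expectations shows that

$$\tau<1\quad\Longrightarrow\quad u/\sqrt\tau\le\Psi<1. \tag{S.3}$$

The bias of $\hat P_T$ is $E_f[(c-s)\mathbb I_{A^c}]$, whose absolute value is at most $E_f[w\mathbb I_{A^c}]$. By (S.2), this settles the case $R=0$. Otherwise, let $\xi=(I-c(X))/\sqrt{v(X)}$ with $X\sim q_T$.

We first bound $\xi$. At a point of $A$ with $w\le\tau$, we have $v\ge d=w>u\sqrt v$, so $\sqrt v>u$. At a point with $w>\tau$, we have $\tau<1$, so $\sqrt v\ge\sqrt\tau>u$ by (S.3). Hence $|\xi|\le1/u$.

Next, we bound its second moment. We have

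$$E[(I-c)^2\mid X]=c(1-c)+(1-2c)(s-c)\le v+|s-c|. \tag{S.4}$$

Where $w\le\tau$, we have $|s-c|\le d/2\le v/2$. Where $w>\tau$, we have $|s-c|\le v/2+s$ and $v\ge\tau$. Therefore

$$E\xi^2\le\frac32+\mathbb I(\tau<1)\frac{P}{R\sqrt\tau}.$$

Together with (S.2) and (S.3), this gives $u^2R^2E\xi^2\le\frac52\Psi^2P^2$.

For (a), apply Bernstein's inequality with $L=Nu^2$ and $K=2/u$. Each one-sided deviation of $\hat P_T$ from its mean exceeds $\sqrt5\,\Psi P+\frac23uR$ with probability at most $\delta$. Adding the bias and using (S.2) bounds the error by $(1+\sqrt5)\Psi P\le4\Psi P$.

For (b), we have $u^2=1/N$, so the mean squared error is at most $(1+\frac52)\Psi^2P^2\le4\Psi^2P^2$.

**Lower bounds in (a) and (b).** We may assume $\Psi>0$. Set

$$\theta=\min(1,1/\Psi),\qquad d'=\max(d,\theta m),\qquad s_\pm=a+\frac{d'}2\pm\frac{\theta m}{10}.$$

Since $\theta m\le d'\le w$, both functions lie between $a+\frac25d'$ and $a+\frac35d'$, and hence in the band. Using $d\le d'\le1-a$, we obtain

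$$s_-(1-s_-)\ge\tfrac25(a+d)\cdot\tfrac25(1-a)=\tfrac4{25}v.$$

At an input with $m>0$, the Kullback–Leibler divergence of one replication is at most

$$\frac{(s_+-s_-)^2}{s_-(1-s_-)}\le\frac{u^2v/25}{4v/25}=\frac{u^2}4.$$

It is zero where $m=0$. By the chain rule, the divergence for any adaptive procedure is at most $Nu^2/4=\frac14\log(1/\delta)$. The errors of any test therefore sum to at least $\frac12\delta^{1/4}$, which exceeds $2\delta$ for $\delta\le1/8$.

Also, $E_f[d']\le E_f[d]+\theta\Psi P_a\le2P_a$, so $P_++P_-\le4P_a$. Since $P_+-P_-=\min(1,\Psi)P_a/5$, Lemma S1 proves (a).

By Markov's inequality, a procedure with worst-case relative root mean squared error $\rho$ is $(\sqrt8\rho,1/8)$-accurate. The lower bound in (b) follows from (a), because $\Psi$ is nondecreasing, $\log8>1$, and $20\sqrt8<60$.

**Upper bound in (c).** Take $\beta\le1/2$. Then $E_f[w]\le\beta P_a$, so $\tau=1$, $\Psi<1$, and $c$ is the midpoint of the band. Moreover, $w\le\beta v$.

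The absolute bias is at most $\frac12E_f[w\mathbb I_{A^c}]$, which settles the case $R=0$. Otherwise, (S.4) gives $E\xi^2\le1+\beta/2$. On $A$ we have $\beta v\ge w>u\sqrt v$, so $|\xi|/\sqrt N\le\beta/(2z)$.

Consider any sequence of densities, bands, simulators, and budgets with $\beta\to0$. On any subsequence where $\operatorname{var}\xi$ converges, Lindeberg's theorem shows that $\sqrt N(\bar\xi-E\xi)$ has a centered normal limit, possibly degenerate, with variance at most one. The probability of exceeding $(1+\eta)z$ in a given direction thus has limit superior at most $\Phi(-(1+\eta)z)<\delta$.

Since the sequence was arbitrary, both tail probabilities are at most $\delta$ once $\beta$ is below a threshold depending only on $\delta$ and $\eta$. The resulting error bound is

$$\tfrac12E_f[w\mathbb I_{A^c}]+\tfrac12(1+\eta)uR\le\tfrac12(1+\eta)\Psi P.$$

**Lower bound in (c).** Put $g=\frac12(1-\eta/2)m$ and $s_\pm=c\pm g$. These functions lie in the band. By adding replications that it ignores, we may assume that the procedure makes exactly $N$.

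Relative to the simulator with conditional POE $c$, the likelihood ratios are

$$\Lambda_\pm=\prod_j(1\pm\zeta_j),\qquad \zeta_j=\frac{g(x_j)\{I_j-c(x_j)\}}{c(x_j)\{1-c(x_j)\}},$$

with $\zeta_j=0$ where $g=0$. Under $c$, the $\zeta_j$ are martingale differences. We have

$$c(1-c)=v-w/2-w^2/4\ge(1-\beta)v.$$

Hence $|\zeta_j|\le\beta$, and the sum $V$ of the conditional variances is at most $(1-\eta/2)^2z^2/(1-\beta)$. For small $\beta$, this is at most $z_1^2$, where $z_1=(1-\eta/4)z$.

We enlarge the experiment so that the conditional variances sum to exactly $z_1^2$. Let $J=\lceil z_1^2/\beta^2\rceil$ and $\omega=\sqrt{(z_1^2-V)/J}\le\beta$. Append $J$ conditionally independent signs with mean $\pm\omega$ under $s_\pm$ and mean zero under $c$. Each sign adds a factor $1\pm\zeta_j$ to $\Lambda_\pm$, with $\zeta_j$ equal to $\omega$ times the sign. A lower bound for tests in the enlarged experiment also holds in the original one.

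Along any sequence of problems and procedures with $\beta\to0$, the martingale central limit theorem gives $\sum\zeta_j\Rightarrow G\sim N(0,z_1^2)$. Also, $\sum\zeta_j^2\to z_1^2$ in probability, because the difference has mean zero and variance at most $\beta^2z_1^2$. Since

$$\log\Lambda_\pm=\pm\sum\zeta_j-\tfrac12\{1+O(\beta)\}\sum\zeta_j^2,$$

Fatou's lemma yields

$$\liminf E\min(\Lambda_+,\Lambda_-)\ge E\,e^{-|G|-z_1^2/2}=2\Phi(-z_1)>2\delta.$$

Thus, for all sufficiently small $\beta$, the errors of every test sum to more than $2\delta$. Taking $\beta\le\eta$ as well, Lemma S1 gives

$$e^*(N,\delta)\ge\frac{E_f[g]}{E_f[c]}\ge\frac{(1-\eta/2)\Psi}{2(1+\beta/2)}\ge\tfrac12(1-\eta)\Psi.\qquad∎$$

### S.3 Proof of Theorem 2

Let $F(y)=E_f[\hat s\,\mathbb I(\hat s\le y)]/P_0$, the distribution function of $\hat s(X)$ under $q_{\rm BIS}$. Under (8), we have $P_a=P_0/\kappa$ and $(1-1/\kappa)\hat s\le w\le\kappa\hat s$. Therefore

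$$(\kappa-1)F(y)\le W(y)/P_a\le\kappa^2F(y). \tag{S.5}$$

It follows that $e_0(y)\le\varepsilon$ when $F(y)\le2\varepsilon/\kappa^2$, and that $e_0(y)>\varepsilon$ when $F(y)>2\varepsilon/\{(1-\varepsilon)(\kappa-1)\}$. Both thresholds lie in $(0,1)$. Thus $t$ lies between two fixed quantiles of $F$, and $0<t<1$.

**Part (c).** Right continuity gives $e_0(t)\ge\varepsilon$, so $F(t)\ge2\varepsilon/\kappa^2$. Since $\sqrt{\hat st}\ge\hat s$ where $\hat s\le t$, we have $\Gamma\ge F(t)$. Jensen's inequality gives $R_0\le\sqrt{P_0}$, and hence $\Gamma\le P_0^{-1/2}$.

In the first example of Section 5, $p\le P_0\le2p$. Also, $F(y)\le\varepsilon/\kappa^2$ for $y<1/2$ and $F(1/2)=1$, so $t=1/2$. Finally,

$$R_0\ge\frac{\sqrt{\varepsilon p}}{2\kappa}\ge\frac{\sqrt{\varepsilon P_0/2}}{2\kappa},$$

which gives the stated bound on $\Gamma$.

**Part (a).** Apply Lemma S2 with $D=\{\hat s\le2t\}$, which is allowed because $e_0(2t)>\varepsilon$. Since $w\mathbb I_D\le2\kappa\min(\hat s,t)$, accuracy requires

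$$\lambda:=E\sum_j\min\{\hat s(x_j),t\}\ge\frac3{8\kappa}.$$

For any procedure, $\lambda\le Nt$. For CMC, $\lambda\le NP_0$. For SIS2, the inequality $\min(\hat s,t)\le\sqrt{\hat st}$ gives

$$\lambda\le\frac{N\sqrt t\,P_0}{R_0}=\frac{Nt}\Gamma. \tag{S.6}$$

For SIS1, let $n_i$ be the unrounded allocations, so that $\sum n_i=N$ and $N_i\le n_i+1$. Within any sample, $n_i$ decreases with $\hat s(X_i)$, whereas $\min\{\hat s(X_i),t\}$ is nondecreasing in it. Chebyshev's sum inequality gives

$$\sum_iN_i\min\{\hat s(X_i),t\}\le\Big(\frac NM+1\Big)\sum_i\min\{\hat s(X_i),t\}.$$

Hence $\lambda\le2N\,E_{q_{\rm SIS1}}[\min(\hat s,t)]$.

Write $q_{\rm SIS1}=fh/E_f[h]$, where $h$ is the square root in (1). It satisfies

$$\max\{\hat s,\sqrt{\hat s/N}\}\le h\le\hat s+\sqrt{\hat s/N}.$$

Thus $E_f[h]\ge R_0/\sqrt N$ and $E_f[h\min(\hat s,t)]\le P_0(t+\sqrt{t/N})$. It follows that

$$\lambda\le\frac{2\{(Nt)^{3/2}+Nt\}}\Gamma. \tag{S.7}$$

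Accuracy forces $Nt$ to be at least a constant multiple of $\min(\Gamma,\Gamma^{2/3})$. By the lower bound in (c), this is at least a constant multiple of $\Gamma^{2/3}$.

**Part (b).** The estimator $\hat H$ is unbiased for $H=E_f[s\,\mathbb I(\hat s\ge t)]$. The $N_i$ are determined by the inputs and are at least one. Conditioning on the inputs therefore gives

$$\operatorname{var}\hat H\le\frac1ME_q\Big[\{s(1-s)+s^2\}\frac{f^2}{q^2}\mathbb I(\hat s\ge t)\Big]\le\frac PM\sup_{\hat s\ge t}\frac fq. \tag{S.8}$$

The supremum is at most $P_0/t$ for BIS, $R_0/\sqrt t$ for SIS2, and $1$ for CMC. Since $P\ge P_0/\kappa$, we obtain $\operatorname{var}\hat H/P^2\le\kappa B/N$ in these three cases.

For SIS1, the supremum is at most $(P_0+R_0/\sqrt N)/t$, so

$$\frac{\operatorname{var}\hat H}{P^2}\le\frac\kappa\gamma\Big\{\frac1{Nt}+\frac\Gamma{(Nt)^{3/2}}\Big\}.$$

Because $\Gamma\ge2\varepsilon/\kappa^2$, a sufficiently large $K_2$ makes all four bounds at most $\delta\eta^2/4$. Then $|\hat H-H|\le\eta P/2$ with probability at least $1-\delta$.

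Put $Q=H+E_f[a\,\mathbb I(\hat s<t)]$ and $W_0=E_f[w\,\mathbb I(\hat s<t)]$. Letting $y\uparrow t$ in $e_0(y)\le\varepsilon$ gives $W_0\le2\varepsilon P_a/(1-\varepsilon)$. Since $P_a\le Q\le P\le Q+W_0$,

$$(1-\varepsilon)P\le(1+\varepsilon)Q\le(1+\varepsilon)P.$$

The estimate (9) differs from $(1+\varepsilon)Q$ by at most $2|\hat H-H|$. This proves (b). ∎

**The two extensions.** We have $t\ge P_0F(t)\ge2\varepsilon P_0/\kappa^2$ and $R_0\le\sqrt{P_0}$. Hence $t/\Gamma=P_0\sqrt t/R_0\ge\sqrt{2\varepsilon}\,P_0/\kappa$. If every conditional sampling density is at most a constant multiple of $q_{\rm SIS2}+f$, then $\lambda$ is at most a constant multiple of $N(t/\Gamma+P_0)$, and therefore of $Nt/\Gamma$. This proves the first extension.

For the second, the part of (2) omitted from $\hat H$ is nonnegative and has mean

$$\mu=E_f[s\,\mathbb I(\hat s<t)]\le\frac{\kappa^2}{\kappa-1}W_0\le\frac{\kappa^2(\kappa+1)}{\kappa-1}\varepsilon P.$$

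By Markov's inequality, it is within $\mu/\delta$ of its mean with probability at least $1-\delta$. Combining this with the bound on $|\hat H-H|$ proves the claim.

### S.4 Proof of Theorem 3

If (b) holds, then $f/q$ is at most a constant multiple of $P_0/\hat s$. The bound (S.8) and the rest of the proof of Theorem 2(b) give (a).

Suppose (b) fails. Then there are pairs $y_1,y_2\in(0,1)$ for which

$$T=\frac{\varphi(y_2)/y_2}{\varphi(y_1)/y_1}$$

is arbitrarily large. Fix $0<\theta\le\varepsilon/\kappa^2$ so small that

$$\frac{(1-\theta)(\kappa-1)}{2+(1-\theta)(\kappa-1)}>\varepsilon+\eta.$$

Let $\hat s=y_1$ on a set $D$ and $\hat s=y_2$ elsewhere. Because $f$ is a density, we can choose $D$ to contribute exactly the fraction $1-\theta$ of $P_0$.

Then $W_D\ge(1-\theta)(\kappa-1)P_a$, so $W_D/(2P_a+W_D)>\varepsilon+\eta$. Also, $F(y)\le\theta$ for $y<y_1$. Together with (S.5), these facts give $t=y_1$.

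The sampling density assigns probability at most $1/(\theta T)$ to $D$, and $w\le\kappa t$ on $D$. By Lemma S2, an $(\varepsilon+\eta,\delta)$-accurate estimator requires

$$\frac{N\kappa t}{\theta T}\ge\frac34.$$

For any $K$, this fails at $N=\lceil K/t\rceil\le(K+1)/t$ once $T$ is large enough. Hence (a) fails. ∎
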